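# A short convergence proof for policy iteration based deterministic Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the convergence theorem of Wei and Liu for policy iteration based deterministic Q-learning. The theorem says that the iterative Q functions are non-increasing and tend to the optimal Q function, which satisfies the Q-Bellman equation. Monotonicity and convergence are both read off from one inequality, which is proved by a one-line induction. No limit function, uniqueness theorem or stability analysis is needed. We work in the original setting, where all minima are attained, and state the two conventions that the original proof uses tacitly: optimal trajectories tend to the origin, and the cost of the initial control law is continuous there. Without these conventions, the same estimate gives a necessary and sufficient condition for convergence. Two examples show that neither convention can simply be deleted.

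**Keywords** adaptive dynamic programming, Q-learning, policy iteration, nonlinear systems, optimal control, convergence

## 1 Introduction

Policy iteration [1] is one of the basic methods of optimal control and adaptive dynamic programming. It evaluates the current control law and then replaces it by a greedy one. When the evaluation is stored as a Q function [2], the greedy step needs no model of the system. In [3], policy iteration was analyzed for undiscounted discrete-time nonlinear systems. In [4], Wei and Liu developed its Q-learning form. Their main result [4, Theorem 2] is that the iterative Q functions decrease to the optimal one. The proof rests on a positivity lemma and a stability theorem, and has four steps. It establishes monotonicity, derives the Bellman equation for the limit, compares the limit with every admissible law, and identifies it with the optimum.

Shorter arguments are known under related hypotheses. In [5], two comparison lemmas were used to obtain monotonicity and uniqueness for the Bellman equation, after which the iteration was passed to the limit. In [6], assuming that terminating policies approximate the optimal cost, the limit function was shown to solve the Bellman equation and was identified by a uniqueness theorem. Problems in which uniqueness fails were studied in [7]. The closest work to ours is [8], which was extended to discounted costs in [9]. In [8, Theorem 2], the error after $i$ iterations was bounded by the initial error at the $i$th state of an optimal closed loop. Convergence, uniform on level sets, was then deduced from a Lyapunov-based $\mathcal{KL}$ estimate. Each of these proofs therefore passes through a second result, either on uniqueness or on stability.

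In this paper, we show that the theorem of [4] needs neither. The policy improvement inequality, written with a free control variable as
$$V_{i+1}(x)\le Q_i(x,u),$$
is enough, where $V_{i+1}$ is the cost of the next control law. The inequality is classical, and comparison along an optimal trajectory appears in [8]. Our contribution is to reduce the whole proof to these two steps.

First, the setting of [4] is recalled, together with its two tacit conventions at the origin. Second, the inequality and the theorem are proved from the definitions. Next, the conventions are replaced by a necessary and sufficient condition, so that the argument covers every case of this setting in which the conclusion is true. Finally, two examples show that some condition of this kind is unavoidable.

## 2 Problem formulation

Consider the system and performance index
$$x_{k+1}=F(x_k,u_k),\qquad J(x_0,\underline u)=\sum_{k=0}^{\infty}U(x_k,u_k),\tag{1}$$
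where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $\underline u=(u_0,u_1,\dots)$. The standing hypothesis of [4] is the following.

**Assumption 1.** System (1) is controllable, $F(0,0)=0$, control laws vanish at the origin, and $U$ is positive definite.

We read these terms in their weak senses. Every state can be driven to the origin in finitely many steps, and $U$ is zero at $(0,0)$ and positive elsewhere. The optimal cost and the optimal Q function are
$$J^*(x)=\min_{\underline u}J(x,\underline u),\qquad Q^*(x,u)=U(x,u)+J^*(F(x,u)).\tag{2}$$
They are finite by Assumption 1. As in [4], the minimum is taken to be attained, and a trajectory attaining it is called *optimal*. The Q-Bellman equation is
$$Q^*(x,u)=U(x,u)+\min_{u'}Q^*(F(x,u),u').\tag{3}$$

## 3 Convergence of the policy iteration based deterministic Q-learning algorithm

This section recalls the algorithm and then proves its monotonicity and convergence.

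### 3.1 Description of the algorithm

The algorithm starts from an *admissible* law $v_0$, that is, a continuous stabilizing law with $v_0(0)=0$ and finite cost. Given $v_i$, define
$$V_i(x_0)=\sum_{k=0}^{\infty}U(x_k,v_i(x_k)),\qquad Q_i(x,u)=U(x,u)+V_i(F(x,u)),\tag{4}$$
where $x_{k+1}=F(x_k,v_i(x_k))$. This is the Q function that [4] attaches to $v_i$; see Eqs. (4) and (31) there. The series is allowed to be $+\infty$. Our proofs never subtract costs, so it does not matter on which set $v_0$ is admissible.

Splitting off the first term of the series gives $V_i(x)=Q_i(x,v_i(x))$. Hence $Q_i$ satisfies the evaluation equation
$$Q_i(x,u)=U(x,u)+Q_i(y,v_i(y)),\qquad y=F(x,u).\tag{5}$$
The next law is any selection
$$v_{i+1}(x)\in\arg\min_u Q_i(x,u).\tag{6}$$
As in [4], the algorithm is taken to be well defined, meaning that these minimizers exist.

Two further facts are used in [4] without being listed as hypotheses.

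**Assumption 2** (conventions of [4]).

(a) From every initial state, some optimal trajectory tends to the origin.

(b) $V_0(x)\to0$ as $x\to0$.

Part (a) belongs to the problem posed in [4, Section 2], which asks for a control that is both optimal and stabilizing. It is used in step (4) of the proof of [4, Theorem 2], where the optimal law is treated as admissible. Part (b) is implicit in the use of $V_0$ as a Lyapunov function in [4, Theorem 1]. Steps (1) and (3) of the convergence proof likewise replace a cost at $x_N$ by its value at the origin when $x_N\to0$.

### 3.2 Properties of the algorithm

Everything rests on the following inequality.

**Lemma 1.** Let $U\ge0$, and let $V_i$ and $Q_i$ be given by (4)–(6). Then
$$V_{i+1}(x)\le Q_i(x,u)\qquad\text{for all }i,\ x,\ u.\tag{7}$$

*Proof.* Let $S_N(x)$ be the sum of the first $N$ terms of $V_{i+1}(x)$. We show by induction on $N$ that $S_N(x)\le Q_i(x,u)$ for all $x$ and $u$. This is clear for $S_0=0$. Put $w=v_{i+1}(x)$ and $y=F(x,w)$. The induction hypothesis, (5) and (6) give, in that order,
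$$S_{N+1}(x)=U(x,w)+S_N(y)\le U(x,w)+Q_i(y,v_i(y))=Q_i(x,w)\le Q_i(x,u).$$
Now let $N\to\infty$. □

**Theorem 1** ([4, Theorem 2]). Let $Q_i$ be given by (4)–(6), and let Assumptions 1 and 2 hold. Then $Q_i(x,u)$ is non-increasing in $i$ and converges to $Q^*(x,u)$ for all $x$ and $u$, and $Q^*$ satisfies (3).

*Proof.* Taking $u=v_i(x)$ in (7) gives $V_{i+1}\le V_i$.

Along an optimal trajectory $(x_k,u_k)$, inequality (7) reads $V_{j+1}(x_k)\le U(x_k,u_k)+V_j(x_{k+1})$. Apply it $N$ times. Since no control law costs less than $J^*$, we get
$$J^*(x_0)\le V_{i+N}(x_0)\le\sum_{k=0}^{N-1}U(x_k,u_k)+V_i(x_N)\le J^*(x_0)+V_i(x_N).\tag{8}$$
Take $i=0$ and the trajectory of Assumption 2, for which $V_0(x_N)\to0$. Then $V_N\downarrow J^*$, and so $Q_N\downarrow Q^*$ by (2) and (4).

Finally, minimizing over $u_1,u_2,\dots$ and then over $u_0$ in (2) gives $J^*(y)=\min_{u'}Q^*(y,u')$. With $y=F(x,u)$, this yields (3). □

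**Remark 1.** Inequality (7) is the policy improvement inequality; see [1] and [6, Eq. (19)]. Bounding partial sums is the standard way to handle nonnegative costs [10]. Estimate (8) is an open-loop variant of [8, Eq. (9)]. The same chaining is used for value iteration in [6, Proposition 2(a)], and policy iteration is compared with value iteration in [5, Theorem 4].

The simplification comes from leaving $u$ free in (7). This closes the induction, gives monotonicity by substitution, and lets the iteration index fall by one at each step of any trajectory. Unlike [4–6], we never form a limit function, show that it solves an equation, or identify it afterwards. Unlike [8], we need no optimal feedback law and no stability estimate. The Bellman equation is not used in proving convergence.

The proof of the main theorem ends here, and the rest of the paper concerns its scope. Assumption 2 served only to make the last term of (8) small. In particular, monotonicity, (3) and (8) hold without it. The next theorem shows that (8) detects convergence whenever it occurs.

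**Theorem 2.** Let $Q_i$ be given by (4)–(6), and let Assumption 1 hold. Then $Q_i\to Q^*$ everywhere if and only if, from every initial state, some optimal trajectory satisfies
$$\inf_{i,N\ge0}V_i(x_N)=0.\tag{9}$$

*Proof.* If (9) holds, then (8) and monotonicity give $V_i\downarrow J^*$, and hence $Q_i\downarrow Q^*$. Conversely, suppose that $Q_i\to Q^*$. Along any optimal trajectory, (7) and (2) give
$$\inf_iV_i(x_N)\le Q^*(x_N,u_N)\le\sum_{k\ge N}U(x_k,u_k).$$
The right side is the tail of a convergent series, so (9) follows. □

Terminal conditions similar to (9) are used in [7, Section 3]. Condition (9) is implied by the vanishing of the limit Q function at $x_N$, $N\to\infty$, which is asserted in step (3) of the original proof.

If "positive definite" and "controllable" are given their stronger senses, as in [6, Proposition 5 and Eq. (20)], then Assumption 2 is not needed.

**Corollary 1.** Let $Q_i$ be given by (4)–(6), and let Assumption 1 hold in the following sense.

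(i) $U(x,u)\ge\alpha(\|x\|)$, where $\alpha\ge0$ is non-decreasing and $\alpha(r)>0$ for $r>0$.

(ii) For each $\varepsilon>0$, every state close enough to the origin can be driven to it in finitely many steps at cost at most $\varepsilon$.

Then $Q_i\downarrow Q^*$.

*Proof.* An optimal trajectory has finite cost, so it tends to the origin by (i). By (ii), some $x_N$ can be driven to the origin in finitely many steps, say $M$, at cost at most $\varepsilon$. Applying (7) along these steps gives $V_M(x_N)\le\varepsilon+V_0(0)=\varepsilon$. Thus (9) holds. □

Corollary 1 covers both systems simulated in [4]. Their utility is $x^{\mathrm T}x+u^2$, and each reaches the origin in two steps with controls that tend to zero with the initial state.

## 4 Example study

We now show that convergence can fail under the weak reading of Assumption 1 if either part of Assumption 2 is deleted. In both examples, $F$ and $U$ are continuous and $U(x,u)\ge\|u\|$. The minimum in (2) is therefore attained. Indeed, the controls in a minimizing sequence are uniformly bounded, a diagonal subsequence converges at every time, and its limit is optimal by Fatou's lemma.

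### 4.1 Example 1

This example modifies the scalar problem of [7, Example 1.1] so that the utility is positive definite. Let
$$F(x,u)=2x+u,\qquad U(x,u)=|u|+q(x),\qquad q(x)=\frac{|x|}{1+x^2}.$$
Assumption 1 holds. The law $v_0(x)=-2x$ is admissible with $V_0(x)=2|x|+q(x)$, so Assumption 2(b) holds.

With $y=2x+u$, we have $|u|\ge2|x|-|y|$, and therefore
$$Q_0(x,u)=|u|+q(x)+2|y|+q(y)\ge V_0(x)+|y|.$$
Thus $v_0(x)$ is the only minimizer in (6), and $v_i=v_0$ for all $i$. The zero control, however, gives
$$J^*(1)\le\sum_{k\ge0}q(2^k)<\sum_{k\ge0}2^{-k}=2<V_0(1).$$
Since $F(0,1)=1$, the sequence $Q_i(0,1)$ does not converge to $Q^*(0,1)$.

### 4.2 Example 2

Let $x=(a,b)$ and $u$ lie in $\mathbb R^2$, with the maximum norm. Put $t(x)=\min\{1,|b|/|a|\}$ if $a\ne0$, and $t(x)=0$ if $a=0$. Define
$$s(x)=\min\{|a|,t(x)\},\qquad f(x)=\bigl(s(x),\ |a|\,(t(x)-s(x))\bigr).$$
Checking the two cases $t(x)\le|a|$ and $t(x)>|a|$ gives
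$$\|f(x)\|=s(x)\le|a|,\qquad t(f(x))=t(x)-s(x).\tag{10}$$
The first relation shows that $f$ is continuous also on the line $a=0$, and that $\|f(x)\|\le\|x\|$. Under iteration of $f$, as long as $t>|a|$, the number $|a|>0$ stays fixed and $t$ falls by $|a|$ at each step. Once $t\le|a|$, the origin is reached within two steps. Hence the origin is globally asymptotically stable for $f$.

Now let
$$F(x,u)=\lambda f(x)+\max\{\|u\|-1,0\}\,u,\qquad U(x,u)=\|x\|+2\|u\|,$$
where $\lambda=\max\{1/2,\,1-\|u\|/\|x\|\}$ for $x\ne0$, and $\lambda=1$ for $x=0$. The map $F$ is continuous, because $\lambda$ is bounded and $f(0)=0$. The zero control takes every state to the origin, and $F(0,\cdot)$ is onto, so any state can be steered to any other. Thus Assumption 1 holds. Assumption 2(a) holds because $U(x,u)\ge\|x\|$.

The law $v_0=0$ is admissible, and summing (10) along its trajectory gives
$$V_0(x)=\|x\|+t(x).$$
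We claim that $Q_0(x,u)\ge V_0(x)+\|u\|$. For $\|u\|>1$, this follows from $t\le1$. For $\|u\|\le1$, we have $F(x,u)=\lambda f(x)$. Since $t$ is unchanged by positive scaling, (10) gives
$$V_0(F(x,u))=t(x)-(1-\lambda)s(x)\ge t(x)-\|u\|,$$
and the claim follows. So $u=0$ is the only minimizer in (6), and $v_i=0$ for all $i$.

For $\|x_0\|\le1$, however, the controls $u_k=x_k$ give $\|x_{k+1}\|\le\|x_k\|/2$, so that $J^*(x_0)\le6\|x_0\|$. At $x_0=(0.1,0.1)$ we obtain
$$J^*(x_0)\le0.6<1.1=V_i(x_0)\qquad\text{for all }i.$$
If $u$ is chosen with $F(0,u)=x_0$, then $Q_i(0,u)$ does not converge to $Q^*(0,u)$.

## 5 Conclusion and future work

The convergence theorem of [4], with its two conventions at the origin made explicit, follows from the single inequality $V_{i+1}(x)\le Q_i(x,u)$. Substituting the current control gives monotonicity, and substituting optimal controls gives convergence. Without the conventions, convergence is equivalent to (9), and it can fail even for continuous controllable systems.

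Like the original theorem, the analysis assumes exact evaluation and exact minimization. A natural next step is to carry the errors of a neural network implementation through (7) and (8).
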